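# The Least Burstiness of Packet Loss Under Linear Block Erasure Coding: Exact Exponents for Bernoulli Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—McCann and Fendick observed that Reed–Solomon coding makes the remaining packet losses more bursty. We determine how much better any linear block code can do, to exponential order in the block length. We assume that the code combines whole packets and that the network drops packets independently with a fixed, known probability. We prove that every such systematic code is matched by an expanding-window code over a large field with no more redundancy. The comparison holds simultaneously for the joint loss probabilities of all sets of packets up to any sublinear size. From this we derive the least redundancy that achieves prescribed positive exponents for bursts of each length up to any fixed bound. We also derive the exact asymptotic trade-off between redundancy, loss rate and mean burst length.

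## I. Introduction

A block erasure code protects $N$ media packets by adding $K$ redundancy packets. We say that a packet is *dropped* if the network fails to deliver it, and that a media packet is *lost* if the decoder cannot reconstruct it. Listeners and viewers notice consecutive losses more than scattered ones, so the pattern of losses matters as well as their number.

McCann and Fendick [1] studied the expected number of consecutive losses for a maximum distance separable (MDS) code, such as a Reed–Solomon code, under Bernoulli drops. Their calculations, applied to voice quality in [2], showed longer bursts with coding than without. Frossard [3] had earlier computed the mean burst length after decoding for renewal and Gilbert channels. These works evaluate a given code. We ask how far their figures can be improved by choosing the code. One might interleave several codes, favor some packets, or arrange for neighboring packets to fail for unrelated reasons.

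Our main result is that, for long linear codes, ranking the packets by priority is enough. Given any systematic linear code, we construct a *nested* code with no more redundancy. For every set of up to $o(N+K)$ media packets, its probability of losing the whole set is no larger, up to a subexponential factor. This reduces the design of codes against bursts to a finite formula. For example, a linear code can make back-to-back losses exponentially rarer than a Reed–Solomon code of the same redundancy only by giving up more than half of that code's loss exponent.

Nested codes are not new. They are a systematic form of expanding-window codes [4] and priority random linear codes [5]. Our contribution is the matching lower bound for all linear codes. The closest optimality results we know are that MDS codes minimize the probability of failing to decode a whole block [6], and the converse for priority encoding transmission [7]. The latter concerns guaranteed recovery from a given number of packets. Neither determines joint loss probabilities. Our proof uses a change of measure in the style of sphere-packing bounds, a decomposition resembling the principal partition of a matroid, the Harris inequality [8] and the blowing-up method [9].

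Throughout, each packet is dropped independently with probability $p\in(0,1)$, and codes may depend on $p$. A redundancy packet is a linear combination of whole media packets over some finite field. This covers Reed–Solomon, LDPC, XOR-based and random linear codes, and interleavings of such codes over a common field. It excludes nonlinear codes and codes that treat parts of a packet differently, as those of [7] do.

Section II bounds the loss probabilities of nested codes. Section III proves the matching lower bound for a single block. Section IV derives the optimal burst statistics for an infinite sequence of blocks.

## II. Probability of Loss After Nested Coding

Write $n=N+K$ and $[n]=\{1,\dots,n\}$.

**Definition:** A *code* is a list of linear forms $g_1,\dots,g_n$ on $\mathbb F^N$ with $g_i(y)=y_i$ for $i\le N$. Packet $v$ carries $g_v$ applied symbol by symbol to the media packets.

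For a set $D\subseteq[n]$ of dropped packets, let
$$A(D)=\{y\in\mathbb F^N: g_v(y)=0\text{ for all }v\notin D\}.$$
For a subspace $X$, let $\operatorname{supp}X$ be the set of $i$ such that $y_i\ne0$ for some $y\in X$. Two messages look the same to the receiver exactly when their difference lies in $A(D)$. The set of lost packets is therefore $\operatorname{supp}A(D)$.

**Definition:** For $W\subseteq[N]$, let $\pi(W)$ be the probability that every packet in $W$ is lost.

For a fixed set $Z\subseteq[n]$, conditioning on $Z\subseteq D$ gives
$$\Pr[W\subseteq\operatorname{supp}A(D\cup Z)]\le p^{-|Z|}\pi(W).\tag{1}$$

**Definition:** A *nested code* is specified by an ordered partition of $[N]$ into classes $V_1,\dots,V_L$, possibly empty, and integers $K_1,\dots,K_L\ge0$. It has $K_j$ redundancy packets of *level* $j$, each a generic combination of $V_j\cup\dots\cup V_L$. We write $N_j=|V_j|$. *Layer* $j$ consists of $V_j$ and the packets of level $j$.

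Here "generic" means that every minor of the coefficient matrix is nonzero unless the pattern of zeros forces it to vanish. The product of the unforced minors has degree at most $2^n$ in each coefficient. Any field with more than $2^n$ elements therefore suffices, and so do packets of $n+1$ bits. A nested code with one class is an MDS code.

**Definition:** Let $x_*=p/(1-p)$. For $x\ge x_*$ and $q=x/(1+x)$, let
$$\varphi(x)=x\ln\frac qp+\ln\frac{1-q}{1-p}.$$

We have $\varphi(x_*)=0$ and $\varphi'(x)=\ln(q/p)$, so $\varphi$ is increasing and strictly convex. Its inverse $\kappa:[0,\infty)\to[x_*,\infty)$ is increasing and strictly concave. If $K/N\to x$, the standard binomial estimate shows that more than $K$ of the $n$ packets are dropped with probability $e^{-N\varphi(x)+o(N)}$. Thus $\varphi(x)$ is the loss exponent of a Reed–Solomon code.

**Theorem 1.** *Consider a nested code and numbers $x_*\le x_1\le\dots\le x_L$ such that $K_j\ge N_jx_j$ whenever $x_j>x_*$. Then each $i\in V_j$ satisfies*
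$$\pi(\{i\})\le L\exp\Big(-\sum_{l\le j}N_l\varphi(x_l)\Big).$$

*Proof:* Let $d_l$ be the number of drops in layer $l$ minus $K_l$. Equivalently, $d_l$ is the number of dropped packets of $V_l$ minus the number of received packets of level $l$. Put $S_m=d_1+\dots+d_m$ and $S_0=0$, and let $m\in\{0,\dots,L\}$ be any maximizer of $S_m$.

For each $t>m$ we have $S_t-S_m\le0$. So classes $m+1,\dots,t$ contain no more dropped packets than there are received packets of levels $m+1,\dots,t$. By Hall's theorem, the dropped media packets in classes above $m$ can be matched to distinct received packets of levels above $m$ that involve them. These redundancy packets involve only classes above $m$. By genericity, all classes above $m$ are recovered.

If $i\in V_j$ is lost, it follows that $m\ge j$. Put $\lambda_l=\ln(x_l/x_*)$ and $\lambda_0=0$. Then
$$\sum_{l\le m}\lambda_ld_l=\sum_{l\le m}(\lambda_l-\lambda_{l-1})(S_m-S_{l-1})\ge0 .$$
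The $d_l$ are independent, and with $q_l=x_l/(1+x_l)$,
$$E[e^{\lambda_ld_l}]=\Big(\frac p{q_l}\Big)^{K_l}\Big(\frac{1-p}{1-q_l}\Big)^{N_l}\le e^{-N_l\varphi(x_l)}.$$
Apply Markov's inequality for each fixed $m\ge j$ and add the results. ∎

Each class thus inherits the exponents of all the classes below it.

## III. Single Block

### A. Statement of the Lower Bound

We show that every code has a priority structure for which the bound of Theorem 1 holds in reverse, even for joint losses.

**Theorem 2.** *For every $p\in(0,1)$ and $\eta>0$ there are $\zeta>0$, $L$ and $n_0$ with the following property. For every code of length $n\ge n_0$, over any finite field, there are an ordered partition $V_1,\dots,V_L$ of $[N]$, with sizes $N_j\ge 0$, and numbers $x_*=x_1\le\dots\le x_L$ such that*
$$\sum_{j\ge2}N_jx_j\le K+\eta n\tag{2}$$
*and, for every $j$ and every $W\subseteq V_1\cup\dots\cup V_j$ with $|W|\le\zeta n$,*
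$$\pi(W)\ge\exp\Big(-\sum_{l\le j}N_l\varphi(x_l)-\eta n\Big).\tag{3}$$

The proof raises the drop probability in small steps. At each step we identify the media packets that have become vulnerable, and we settle the fate of only those transmitted packets that bear on them. Counting the settled packets gives (2). Comparing the experiment with the true network gives (3).

### B. Definitions and the Probing Experiment

Let $\ell=\ln(1/p)$, and let $h$ be the binary entropy function in nats. For $\xi\le1/2$, at most $e^{h(\xi)n}$ subsets of $[n]$ have size at most $\xi n$. We choose constants in the following order.

- Take $0<\delta<\min(1/5,\,1-p)$, small in terms of $p$ and $\eta$.
- Take $p=q_1<\dots<q_J=1-\delta$ with steps at most $\delta^3$. Put $x_j=q_j/(1-q_j)$, so that $1+x_j\le1/\delta$. Put $\varepsilon=\delta^2/J$.
- Take $0<\xi\le\delta^2/2$ with $h(\xi)<\delta^2/8$ and $2h(\xi)+\xi\ell<\delta$.
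- Take $0<\zeta\le\xi$ with $h(\zeta)+\zeta\ln(1/\varepsilon)<\xi^2/J^2$.

In this section $o(1)$ refers to $n\to\infty$, uniformly over codes.

**Definition:** For $T\subseteq[N]$, let $A(D,T)$ consist of the vectors in $A(D)$ that vanish outside $T$. It increases with both $D$ and $T$.

Give each packet $v$ an independent uniform variable $U_v\in[0,1]$. The experiment has stages $1,\dots,J$. To *probe* $v$ in stage $j$ is to declare it dropped if $U_v\le q_j$ and received otherwise. No packet is probed twice.

Let $H_j$ be the record of the probes in the first $j$ stages. Every choice below is a fixed function of earlier outcomes. Hence, given $H_j$, the variables of the unprobed packets are still independent and uniform.

**Definition:** The set $D_j$ consists of the packets declared dropped before stage $j$, together with the packets not probed before stage $j$ that have $U_v\le q_j$.

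Thus $D_1\subseteq\dots\subseteq D_J$. Starting from $T_0=\emptyset$, stage $j$ has two steps.

1. Choose $T_j\supseteq T_{j-1}$ to maximize
$$E[\dim A(D_j,T)\mid H_{j-1}]-\varepsilon|T|$$
over $T_{j-1}\subseteq T\subseteq[N]$, breaking ties by a fixed rule. Put $V_j=T_j\setminus T_{j-1}$.
2. Let $X$ be the space of vectors that vanish outside $T_j$ and are annihilated by all packets declared received so far. While some unprobed packet is nonzero on $X$, probe the lowest-numbered such packet and update $X$.

Let $r_j$ and $s_j$ count the packets declared received and dropped in stage $j$. Let $X_j$ be the final value of $X$, and put $\Delta_j=\dim X_j$ and $\Delta_0=0$.

We also define a last class. Put $T_{J+1}=[N]$ and $V_{J+1}=[N]\setminus T_J$. Let $u$ be the number of packets never probed. Of these, let $s_{J+1}$ be the number in $D_J$ and $r_{J+1}$ the number outside it. Let $D_{J+1}\supseteq D_J$ consist of all packets not declared received.

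**Lemma 1.** *For $1\le j\le J$:*

*(a) $X_j=A(D_j,T_j)$.*

*(b) The forms declared received in stages $1,\dots,j$ are linearly independent on the coordinates $T_j$. Moreover $\Delta_j-\Delta_{j-1}=N_j-r_j\ge0$.*

*(c) Each $i\in V_j$ has $\Pr[i\in\operatorname{supp}A(D_j,T_j)\mid H_{j-1}]\ge\varepsilon$.*

*(d) $E[\dim A(D_j)]\le E[\Delta_j]+\varepsilon N$.*

*Proof:* After stage $j$, the packets outside $D_j$ are those declared received and some unprobed ones. The unprobed ones vanish on $X_j$, which gives (a).

Each form declared received is nonzero on the common kernel of its predecessors, and independence persists when $T$ grows. So $\Delta_j=|T_j|-(r_1+\dots+r_j)$. Part (a) gives $X_{j-1}\subseteq X_j$, and (b) follows.

The difference $\dim A(D,T)-\dim A(D,T\setminus\{i\})$ is the indicator of $i\in\operatorname{supp}A(D,T)$. Comparing $T_j$ with $T_j\setminus\{i\}$ in step 1 therefore gives (c). Comparing $T_j$ with $[N]$ gives (d). ∎

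### C. Counting the Probed Packets

**Lemma 2.** *With probability at least $1/2$,*
$$\sum_{j=2}^{J+1}\max(N_j-r_j,0)\le4\delta^2n.\tag{4}$$
*With probability $1-o(1)$,*
$$\sum_{j=1}^{J}|s_j-x_jr_j|+|s_{J+1}-x_Jr_{J+1}|\le\delta n.\tag{5}$$

*Proof:* Let $2\le j\le J$, and condition on $H_{j-1}$ and $D_{j-1}$. Let $Y$ be the value of $X$ when the probing of stage $j$ begins. By Lemma 1(b), it contains $X_{j-1}$ with codimension $N_j$. Since
$$X_{j-1}\subseteq A(D_{j-1},T_j)\subseteq Y,$$
the middle space is cut out of $Y$ by at most $N_j$ unprobed packets outside $D_{j-1}$. Each of these lies in $D_j$ with conditional probability
$$\frac{q_j-q_{j-1}}{1-q_{j-1}}\le\delta^2,$$
and removing one constraint raises the dimension by at most one. With Lemma 1(d), this gives
$$E[\Delta_j]\le E[\dim A(D_{j-1})]+\delta^2E[N_j]\le E[\Delta_{j-1}]+\varepsilon N+\delta^2E[N_j].$$
Summing over $j$ and using Lemma 1(d) once more,
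$$E[\dim A(D_J)-\Delta_1]\le J\varepsilon N+\delta^2N\le2\delta^2n .$$

Exactly $r_1+\dots+r_{J+1}$ packets lie outside $D_J$, and $X_J\subseteq A(D_J)$. Hence
$$\dim A(D_J)\ge\Delta_J+\max(N_{J+1}-r_{J+1},0).$$
By Lemma 1(b), the left side of (4) is therefore at most $\dim A(D_J)-\Delta_1$. Markov's inequality proves the first claim.

Each difference in (5) is a sum of at most $n$ martingale increments, each of variance at most $x_J$. The left side of (5) thus has mean at most $(J+1)\sqrt{x_Jn}$, which proves the second claim. ∎

### D. Losing Several Packets Together

**Lemma 3.** *With probability $1-o(1)$, the following holds for every $j\le J+1$ and every $W\subseteq T_j$ with $|W|\le\zeta n$. There is a set $Z$ with $|Z|\le\xi n$ such that*
$$W\subseteq\operatorname{supp}A(D_j\cup Z,T_j).$$

*Proof:* First let $j\le J$, condition on $H_{j-1}$, and fix $W\subseteq V_j$ with $|W|\le\zeta n$. The events in Lemma 1(c) are increasing functions of independent bits. By the Harris inequality [8], the event
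$$\mathcal B=\{W\subseteq\operatorname{supp}A(D_j,T_j)\}$$
has probability at least the product of their probabilities, so $\Pr[\mathcal B]\ge\varepsilon^{\zeta n}$.

The bounded differences inequality [10] says that a function of at most $n$ independent bits that is 1-Lipschitz in Hamming distance exceeds its mean by $t$ with probability at most $e^{-2t^2/n}$. Applying it to both tails of the distance from $\mathcal B$ gives
$$\Pr[\mathcal B]\cdot\Pr[\text{distance from }\mathcal B\ge t]\le e^{-t^2/n}.$$
Since $\mathcal B$ is increasing, the distance is attained by adding drops. More than $\xi n/J$ added drops are thus needed with probability at most $\varepsilon^{-\zeta n}e^{-\xi^2n/J^2}$. By the choice of $\zeta$, the sum of these bounds over all $j$ and $W$ is $o(1)$.

Next, every $i\in V_{J+1}$ lies in $\operatorname{supp}A(D_{J+1})$. Indeed, by Lemma 1(b), the $i$th unit vector can be modified on $T_J$ so that all forms declared received annihilate it.

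For a general $W\subseteq T_j$, take the union of the added drops for the parts $W\cap V_l$ with $l\le \min(j,J)$. This set has at most $\xi n$ elements. It works because $D_l\subseteq D_j$ and $T_l\subseteq T_j$. ∎

### E. Comparison With the True Network

**Lemma 4.** *With probability $1-o(1)$, every $j\le J+1$ and every $W\subseteq T_j$ with $|W|\le\zeta n$ satisfy*
$$\ln\frac1{\pi(W)}\le\sum_{l\le\min(j,J)}N_l\varphi(x_l)+u\ell\,\mathbf 1_{\{j=J+1\}}+(1+2\ell)\delta n.$$

*Proof:* For each $j$ and each fixed $Z$ with $|Z|\le\xi n$ we define a *test*. All tests use the same variables $U_v$.

- If $j\le J$, run stages $1,\dots,j$. Then repeat step 2 of stage $j$, with the packets of $Z$ neither probed nor used as constraints on $X$. Call the new probes *extra*.
- If $j=J+1$, run all stages and then declare every remaining packet dropped.

In either case, the string $\omega$ of outcomes determines $T_j$. The space $A(D\cup Z,T_j)$ is the same for every $D$ that agrees with $\omega$, by the argument of Lemma 1(a). One such set is $D_j$.

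We first bound the number of extra probes. When they begin, $X$ contains $X_j$ with codimension at most $|Z|$, and it continues to contain $X_j$. So at most $\xi n\le\delta^2n/2$ extra probes are declared received. Each is declared received with probability at least $\delta$. By the Chernoff bound, there are more than $\delta n$ extra probes with probability at most $e^{-\delta^2n/8}$. Since $h(\xi)<\delta^2/8$, with probability $1-o(1)$ this happens in no test.

Let $P(\omega)$ be the probability that the true drop pattern agrees with $\omega$. Let $\Lambda(\omega)P(\omega)$ be the probability of $\omega$ in the test. For a fixed $W$, let $\Omega$ be the set of possible outcomes for which $W\subseteq\operatorname{supp}A(D\cup Z,T_j)$. Distinct outcomes describe disjoint events, so (1) gives
$$\sum_{\omega\in\Omega}P(\omega)\le e^{\xi\ell n}\pi(W).$$
Since $\pi(W)\ge p^n>0$, it follows that in the test
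$$\Pr\big[\omega\in\Omega\text{ and }\Lambda(\omega)\pi(W)\le e^{-\delta n}\big]\le e^{(\xi\ell-\delta)n}.$$
There are at most $(J+1)e^{2h(\xi)n}$ triples $(j,Z,W)$. By the choice of $\xi$, with probability $1-o(1)$ none of these events occurs.

Assume this, together with the bound on extra probes, inequality (5) and the conclusion of Lemma 3. Given $j$ and $W$, use the test for the set $Z$ supplied by Lemma 3. Its outcome lies in $\Omega$, so
$$\ln(1/\pi(W))<\ln\Lambda(\omega)+\delta n.$$
Stage $l$ contributes to $\ln\Lambda(\omega)$ the amount
$$s_l\ln\frac{q_l}p+r_l\ln\frac{1-q_l}{1-p}=r_l\varphi(x_l)+(s_l-x_lr_l)\ln\frac{q_l}p .$$
Here $r_l\le N_l$, and by (5) the last terms sum to at most $\ell\delta n$. If $j\le J$, the extra probes contribute at most $\ell\delta n$. If $j=J+1$, the remaining packets contribute $u\ell$. ∎

*Proof of Theorem 2:* For large $n$, some outcome of the experiment satisfies (4), (5) and the conclusion of Lemma 4. Fix one and put $L=J+1$. Set $x_L=\max(x_J,u/N_L)$ if $N_L>0$, and $x_L=x_J$ otherwise.

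By (4), (5) and the bound $1+x_j\le1/\delta$ for $j\le J$,
$$\sum_{j=2}^J(1+x_j)N_j\le\sum_{j=2}^J(r_j+s_j)+5\delta n,\qquad(1+x_J)N_L\le u+5\delta n.$$
Since $1+x_J=1/\delta$, the second inequality gives $N_L\le2\delta n$. It follows that $(1+x_L)N_L\le u+5\delta n$ for either value of $x_L$.

Stage 1 begins by probing every media packet in $V_1$, so $N_1\le r_1+s_1$. Adding these bounds and using $n=u+\sum_{j\le J}(r_j+s_j)$, we obtain
$$N+\sum_{j\ge2}N_jx_j\le n+10\delta n .$$
This gives (2) for small $\delta$.

For small $\delta$, Lemma 4 gives (3) when $j\le J$. This also covers $j=L$ if $N_L=0$. If $N_L>0$, the tangent to $\varphi$ at $x_J$ gives
$$N_L\varphi(x_L)\ge N_Lx_L\ln\frac{1-\delta}p+N_L\ln\frac\delta{1-p}\ge u\ell-2\delta n-2\delta n\ln\frac1\delta .$$
So Lemma 4 gives (3) for $j=L$ as well, once $\delta$ is small enough. ∎

### F. Optimality of Nested Codes

**Theorem 3.** *For every $p\in(0,1)$ and $\eta>0$ there are $\zeta>0$ and $n_0$ with the following property. For every code with $N$ media packets, $K$ redundancy packets and $n\ge n_0$, there is a nested code, possibly over a larger field, with $N$ media packets and at most $K$ redundancy packets, whose joint loss probabilities $\pi'$ satisfy*
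$$\pi'(W)\le e^{\eta n}\pi(W)\qquad\text{for all }W\text{ with }|W|\le\zeta n.$$

*Proof:* Apply Theorem 2 with $\eta'=\eta/(2+2\ell)$. Use its classes, with $K_1=0$ and $K_j=\lceil N_jx_j\rceil$ for $j\ge2$. Given a nonempty $W$, apply Theorem 1 to a member of $W$ in the highest class that meets $W$. By (3), this nested code loses all of $W$ with probability at most $Le^{\eta'n}\pi(W)$.

By (2), the code has at most $\eta'n+L$ redundancy packets too many. Deleting them leaves a nested code. By (1), it multiplies each joint loss probability by at most $e^{\ell(\eta'n+L)}$. The total factor is at most $e^{\eta n}$ for large $n$. ∎

**Remark:** Some restriction on $|W|$ is necessary. Let $p\le1/2$ and let $8$ divide $N$. Sending each packet twice gives $K=N$ and $\pi(W)=p^{2|W|}$. In a nested code with at most $N$ redundancy packets, call a redundancy packet *wide* if it involves more than $N/4$ media packets.

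- Suppose fewer than $N/4$ are wide. Choose a set $W$ of $N/2$ media packets that appear in no other redundancy packets. Dropping $W$ and the wide packets loses $W$, so $\pi'(W)\ge p^{3N/4}$, whereas $\pi(W)=p^N$.
- Suppose at least $N/4$ are wide. Any $N/8$ of them remain independent when one coordinate is deleted, so on their own they determine no media packet. Hence $\pi'([N])\ge\binom{N/4}{N/8}p^{2N}$, whereas $\pi([N])=p^{2N}$.

In both cases the nested code is exponentially worse on some set.

## IV. Infinite Sequence of Blocks

### A. Least Redundancy for Given Burst Exponents

Now apply the same code to successive blocks of a media stream.

**Definition:** Let $P_m$ be the probability that $m$ consecutive media packets are all lost, averaged over the $N$ starting positions in a block. The packets may extend into the next block.

**Definition:** For $0<\alpha_1\le\dots\le\alpha_b$, let $\rho(\alpha_1,\dots,\alpha_b)$ be the infimum of $\liminf K/N$ over sequences of codes with $N\to\infty$ and
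$$P_m\le e^{-\alpha_mN+o(N)}\qquad(1\le m\le b).$$

**Definition:** A *template* is a word over $\{1,\dots,b\}$ of length at most $b$ that ends in $b$ and in which, for every $m$, any $m$ consecutive letters include one that is at least $m$. Its *frequency vector* $w$ lists the fraction $w_m$ of its letters equal to $m$.

For example, $(1,3)$ and $(1,2,3)$ are templates when $b=3$. For any probability vector $w$, put
$$\Gamma(w)=\max\Big\{\sum_{m=1}^bw_m\kappa(z_m):\ z\ge0,\ \sum_{l\le m}w_lz_l\le\alpha_m\text{ for all }m\Big\}.$$

The function $\Gamma$ is concave. To see this, let $w=tw'+(1-t)w''$, let $z'$ and $z''$ be maximizers for $w'$ and $w''$, and define $z$ by $w_mz_m=tw'_mz'_m+(1-t)w''_mz''_m$. Then $z$ is feasible for $w$. By concavity of $\kappa$, its value is at least $t\Gamma(w')+(1-t)\Gamma(w'')$.

**Theorem 4.** *For every fixed $b$ and all $0<\alpha_1\le\dots\le\alpha_b$,*
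$$\rho(\alpha_1,\dots,\alpha_b)=\min_w\Gamma(w),$$
*where $w$ ranges over the frequency vectors of templates. The minimum is attained by nested codes whose classes repeat with period at most $b$.*

*Proof:* Write $\Gamma_{\min}$ for the right side.

*Construction.* Fix a minimizing template and a maximizer $z$. Let $m<m'$ be successive values among the letters that occur. Moving a small amount from $w_mz_m$ to $w_{m'}z_{m'}$ preserves the constraints, so strict concavity gives $z_m\le z_{m'}$. If $z_m<z_{m'}$, then constraint $m$ is tight, since otherwise the reverse move would be feasible and would increase the objective. Constraint $b$ is tight because $\kappa$ is increasing.

Let $N$ be a multiple of the template's length, and label the media packets by repeating the template. Form one class for each value of $z$ among the letters that occur, in increasing order. Give a class with value $z$ the parameters $x_j=\kappa(z)$ and $K_j=\lceil N_jx_j\rceil$. Then $K/N\to\Gamma_{\min}$.

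The constraint at the largest letter of each class is tight. By Theorem 1, a packet labeled $m$ is therefore lost with probability at most $be^{-\alpha_mN}$. Any $m$ consecutive packets of the stream include a label at least $m$, since a window that crosses the end of a template contains $b$. Hence $P_m\le be^{-\alpha_mN}$.

*Lower bound.* Take a sequence of codes that meets the requirements. We may pass to a subsequence on which $K/N$ tends to its lower limit, and we may assume that this limit is finite. Fix $\theta\in(0,1)$, apply Theorem 2 with a small $\eta$, and put
$$a_j=\frac1N\sum_{l\le j}N_l\varphi(x_l).$$

A set $W$ of $m\le b$ consecutive packets within the block has $\pi(W)\le NP_m$. For small $\eta$ and large $N$, inequality (3) shows that the highest class $j$ meeting $W$ has $a_j\ge\theta\alpha_m$. The case $m=1$ shows that $V_1$ is empty and that $\varphi(x_j)>0$ for every nonempty class. From now on we omit empty classes.

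Label class $j$ and its packets with the largest $m$ such that $a_j\ge\theta\alpha_m$, and call this label $m(j)$. It is nondecreasing in $j$. Any $m$ consecutive packets include a label at least $m$. Cutting the word of labels after each $b$ therefore splits it into templates and a remainder of fewer than $b$ letters. Since $\Gamma$ is concave and nonnegative, the vector $w$ of label frequencies satisfies
$$\Gamma(w)\ge(1-b/N)\Gamma_{\min}.$$

Let $z$ attain $\Gamma(w)$. Put $y_j=\varphi(x_j)$ and $y'_j=\theta z_{m(j)}$. For every $j$,
$$\sum_{l\le j}N_ly'_l\le\theta N\alpha_{m(j)}\le\sum_{l\le j}N_ly_l .$$
The numbers $\kappa'(y_j)$ are positive and nonincreasing. Concavity and summation by parts give
$$\sum_jN_j\big(\kappa(y'_j)-\kappa(y_j)\big)\le\sum_j\kappa'(y_j)N_j(y'_j-y_j)\le0 .$$
Finally, $\kappa(y_j)=x_j$ and $\kappa(\theta z)\ge\theta\kappa(z)$. By (2),
$$K+\eta n\ge\sum_jN_jx_j\ge\theta N\,\Gamma(w)\ge\theta(N-b)\Gamma_{\min}.$$
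Let $N\to\infty$, then $\eta\to0$, then $\theta\to1$. ∎

A Reed–Solomon code meets all $b$ requirements with redundancy ratio $\kappa(\alpha_b)$. We can now say exactly when no linear code needs less.

**Corollary 1.** *We have $\rho(\alpha_1,\dots,\alpha_b)=\kappa(\alpha_b)$ if and only if*
$$\alpha_m\ge\frac m{m+1}\,\alpha_b\qquad\text{for all }m<b.$$

*Proof:* By Jensen's inequality, $\Gamma(w)\le\kappa(\alpha_b)$. Equality holds exactly when the constant vector $z=\alpha_b$ is feasible, that is, when $w_1+\dots+w_m\le\alpha_m/\alpha_b$ for all $m$.

Let $m<b$. In a template, each maximal run of letters at most $m$ has length at most $m$ and is followed by a larger letter. So $w_1+\dots+w_m\le m/(m+1)$. The template $(m,\dots,m,b)$ of length $m+1$ attains this bound. ∎

### B. Mean Length of a Burst

Following [1], call a maximal run of lost packets a *loss row*. Losses occur at rate $P_1$, and loss rows end at rate $P_1-P_2$. The number of losses per row over the infinite stream is therefore
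$$B=\frac{P_1}{P_1-P_2}.$$
We use this ratio of totals. The formula in [1] instead averages the ratio over clusters of consecutive lossy blocks.

**Theorem 5.** *Let $\alpha,\beta>0$. Among sequences of codes with $N\to\infty$,*
$$P_1\le e^{-\alpha N+o(N)}\qquad\text{and}\qquad B\le1+e^{-\beta N+o(N)},$$
*the least possible value of $\liminf K/N$ is*
$$\begin{cases}\kappa(\alpha+\beta)&\text{if }\beta\le\alpha,\\[2pt] \tfrac12\kappa(2\alpha)+\tfrac12\kappa(2\beta)&\text{if }\beta\ge\alpha.\end{cases}$$

*Proof:* Since $P_2\le(B-1)P_1$, the redundancy ratio is at least $\rho(\alpha,\alpha+\beta)$. For $b=2$ the frequency vectors are $(0,1)$ and $(\frac12,\frac12)$. The first gives $\kappa(\alpha+\beta)$. The second gives the maximum of $\frac12\kappa(z_1)+\frac12\kappa(z_2)$ subject to $z_1\le2\alpha$ and $z_1+z_2\le2(\alpha+\beta)$. By concavity this maximum is the stated value, which is at most $\kappa(\alpha+\beta)$. Theorem 4 now gives the lower bound.

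For the construction, it suffices to arrange that $P_1=e^{-\alpha N+o(N)}$ and $P_2\le e^{-(\alpha+\beta)N+o(N)}$.

Suppose $\beta\ge\alpha$. Take $N$ even, let $V_1$ be the odd packets and $V_2$ the even packets, and put
$$K_1=\lceil\kappa(2\alpha)N/2\rceil,\qquad K_2=\lceil\kappa(2\beta)N/2\rceil.$$
Theorem 1 gives both upper bounds. With probability $e^{-\alpha N+o(N)}$, layer 1 suffers more than $K_1$ drops. Then fewer than $N_1$ received packets involve $V_1$, so some packet is lost. This gives the matching lower bound on $P_1$.

Suppose $\beta<\alpha$. Take $V_1=\{1\}$, let $V_2$ be the rest, and put
$$K=\lceil\kappa(\alpha+\beta)N\rceil,\qquad K_1=\lceil\alpha N/\ell\rceil,\qquad K_2=K-K_1.$$
We have $K_2\ge0$ because $\varphi(x)\le x\ell$. More than $K$ packets are dropped with probability $e^{-(\alpha+\beta)N+o(N)}$. Otherwise $S_2\le0$ in the proof of Theorem 1, so $V_2$ is recovered, and packet 1 is also recovered unless all of layer 1 is dropped. That last event always loses packet 1 and has probability $p^{K_1+1}=e^{-\alpha N+o(N)}$. Both required estimates follow. ∎

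Table 1 evaluates Theorem 5 at $p=10\%$ and $K/N=0.3$, where the Reed–Solomon exponent is $\varphi(0.3)=0.0939$.

| Loss exponent $\alpha$ | Largest $\beta$ | Exponent $\alpha+\beta$ of back-to-back losses |
|:-:|:-:|:-:|
| 0.0700 | 0.0239 | 0.0939 |
| 0.0469 | 0.0469 | 0.0939 |
| 0.0278 | 0.0693 | 0.0971 |
| 0.0126 | 0.0944 | 0.1070 |
| 0.0027 | 0.1217 | 0.1244 |

Table 1. Optimal exponents for linear codes, rounded to four places.

## V. Conclusion

For long linear block codes under Bernoulli drops, Theorem 3 shows that priority layering achieves every pattern of joint loss exponents, for sets of sublinear size, that any design achieves. Interleaving and other forms of diversity add nothing at this scale. Theorems 4 and 5 give the resulting limits explicitly.

These limits put the observation of [1] in perspective. As long as the loss exponent stays above half the Reed–Solomon value, no linear code of the same redundancy improves the exponent of back-to-back losses. In that range the optimal code of Theorem 5 shortens the mean burst merely by adding isolated losses. Mean burst length should therefore be read together with the loss rate. An exponential reduction in bursts becomes possible only below the halfway point, where favoring alternate packets is optimal.

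Our bounds do not resolve subexponential factors, which matter for the short blocks used in voice traffic. The corresponding questions for networks with memory are also left open.
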